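# Learning Together in a Big World

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leung (2020) argues that a learner with $M$ memory states who faces $N$ states of the world errs, ignores states and disagrees with others when $N/M$ is not small. This paper asks what remains of these effects when people see each other's guesses. Each member of a continuum population has at least $N$ memory states, observes one signal and one random peer's guess per period, and chooses an automaton to maximize her own long-run payoff from guessing correctly.

With common priors and payoffs and identifiable states, I characterize all steady-state equilibria. Nobody disagrees. A state can be ignored if and only if another state outweighs it by at least the Hellman–Cover factor for that pair, so the ratio $N/M$ plays no role.

With arbitrary heterogeneous priors and payoffs, and uniformly bounded and separated signals, the equilibrium loss of any group with a fixed population share vanishes as $N\to\infty$, even if $M=N$. Up to an error that vanishes with $N$, the loss of successive optimizing generations falls at a geometric rate independent of $N$.

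**Keywords:** Social Learning, Bounded Memory, Ignorance, Disagreement

**JEL codes:** D83, D85, D91

## 1 Introduction

People overlook possibilities, hold on to mistaken views and disagree after seeing the same evidence. Leung (2020) proposes a single explanation. He models a learner as an automaton with $M$ memory states who tries to identify one of $N$ states of the world. In a small world, where $N/M$ is close to zero, she behaves almost like a Bayesian. In a big world she keeps making mistakes, she may find it optimal to ignore some states, and she may disagree forever with someone who differs from her only in $M$.

Few people face a hard question alone, however. Doctors hear their colleagues' diagnoses, and investors hear other investors' forecasts. If complexity is to explain the beliefs that we observe, its effects have to survive this kind of contact.

It is not obvious whether they do. Other people's opinions could act as extra memory. But those people are limited too, they design their reasoning for their own benefit, and they may all overlook the same possibilities. Leung (2020, footnote 31) raises the issue for an individual with one memory state, who cannot react to anyone. This paper studies individuals who can.

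I add one element to his model: in each period an individual also sees the current guess of a randomly drawn member of a large population. She has at least $N$ memory states, the minimum needed to name every state, and she cares only about her own payoff. Table 1 summarizes the results.

| | Alone (Leung 2020, 2026) | In equilibrium with others, $M\ge N$ |
|---|---|---|
| Ignorance | Can be optimal, even in symmetric problems | Possible exactly for eclipsed states (a) |
| Disagreement | Can be certain | None (a) |
| Loss as $N=M\to\infty$ | Bounded away from zero under equal weights | Tends to zero (b) |

*Table 1. (a) Common priors and payoffs, identifiable states. (b) Any priors and payoffs, uniformly bounded and separated signals, fixed population shares.*

The first result describes every equilibrium when priors and payoffs are common and states are identifiable. Let $w^\omega$ be the prior probability of state $\omega$ times the payoff from identifying it. If everyone has the same memory size and signal structure, say that $\omega'$ *eclipses* $\omega\neq\omega'$ when

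$$\frac{w^{\omega'}}{w^{\omega}}\ \ge\ \gamma(\omega,\omega')^{M-1},$$

where $\gamma$ is the ratio of the largest to the smallest likelihood ratio of a signal for this pair. In equilibrium, every state is either identified by everyone, or mistaken by everyone for one and the same state that eclipses it. Every consistent pattern of this kind is an equilibrium. The inequality is the condition of Hellman and Cover (1970) for a *two-state* world, evaluated at the *full* memory $M$. Contact with others thus reduces a problem with $N$ states to pairwise comparisons that do not compete for memory.

The second result concerns large $N$ and allows priors and payoffs to differ across groups. Suppose that likelihood ratios are uniformly bounded and signal distributions are uniformly separated. Then an individual with only $N$ memory states can remove a fixed fraction of her group's loss, up to an error that vanishes as $N$ grows. Equilibrium losses therefore vanish. For large $N$, the number of generations needed to reach a given accuracy is bounded independently of $N$.

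Section 2 sets up the model. Section 3 treats a world of fixed size, and section 4 treats big worlds. Section 5 discusses earlier work and open questions. All proofs are in the appendix.

## 2 Model Setting

The state of the world $\omega\in\Omega=\{1,\dots,N\}$, $N\ge2$, is drawn once. A continuum of individuals is divided into finitely many groups, indexed by $i$, with shares $\alpha_i>0$.

In each period a member of group $i$ takes an action in $\Omega$. She earns $u_i^\omega>0$ if it equals the true state $\omega$, and zero otherwise. She does not observe her payoff. Her prior $(p_i^\omega)$ has full support. Her *weights* are $w_i^\omega\propto u_i^\omega p_i^\omega$, normalized to sum to one, and $w_i(B)$ denotes the total weight of a set $B$.

After acting she receives a signal $s$ from a finite set $S_i$, with probability $f_i^\omega(s)>0$. She also observes the action $b$ of a randomly drawn individual.

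Behavior is described by a *profile*, a stochastic matrix $P$ in which $P^\omega_b$ is the frequency of action $b$ in state $\omega$. For an individual who faces $P$, the *inputs* $(b,s)$ are independent over time, with law $P^\omega_b f_i^\omega(s)$.

A member of group $i$ has $M_i$ memory states. Her *mechanism* consists of an initial memory state $m_1$, a transition rule $\mathscr T$ that maps each triple $(m,b,s)$ to a distribution over memory states, and a decision rule $d$ that maps memory states to actions. I maintain the following throughout.

**Assumption 1.** *$M_i\ge N$ for every group $i$.*

Against $P$, a mechanism *induces* the profile

$$Q^\omega_a=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\{d(m_t)=a\mid\omega\}.$$

Its payoff and loss are

$$U_i(Q)=\sum_\omega w_i^\omega Q^\omega_\omega,\qquad L_i(Q)=1-U_i(Q).$$

Let $V_i(P)$ be the supremum of the payoff over all mechanisms with $M_i$ memory states. When $P^\omega$ does not depend on $\omega$, this is the problem of a lone individual.

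An *$\epsilon$-response* of group $i$ to $P$ is a convex combination $Q$ of profiles induced against $P$ such that $U_i(Q)\ge V_i(P)-\epsilon$. Members of a group may thus use different mechanisms.

**Definition 1.** *An $\epsilon$-equilibrium is a family $(Q_i)$ in which each $Q_i$ is an $\epsilon$-response to $P=\sum_i\alpha_iQ_i$. An equilibrium is a $0$-equilibrium.*

An equilibrium is a steady state. To see whether society gets there, I also let each generation sample the long-run behavior of the previous one.

**Definition 2.** *A path with tolerances $(\epsilon_k)$ starts from an arbitrary profile $P_0$. For $k\ge1$, $Q_{i,k}$ is an $\epsilon_k$-response of group $i$ to $P_{k-1}$, and $P_k=\sum_i\alpha_iQ_{i,k}$.*

**An example: filtered imitation.** Use one memory state for each action. On input $(b,s)$, switch to action $b$ with probability $f_i^b(s)/\|f_i^b\|$, where $\|\cdot\|$ is the Euclidean norm. Otherwise stay.

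In state $\omega$, this adopts $b$ with probability $P^\omega_b\chi^\omega_b$ from every memory state, where $\chi^\omega_b=\langle f_i^\omega,f_i^b\rangle/\|f_i^b\|$. The induced profile is therefore

$$Q^\omega_b=\frac{P^\omega_b\chi^\omega_b}{\sum_aP^\omega_a\chi^\omega_a}.\tag{1}$$

By the Cauchy–Schwarz inequality, $\chi^\omega_\omega\ge\chi^\omega_b$, with equality only if $f_i^b=f_i^\omega$. So the individual is at least as accurate as the population in every state. She cannot, however, discover a state that nobody names. ♦

### 2.1 Three questions

**How large are the losses?** A Bayesian whose signals identify the state has zero long-run loss, so $L_i$ measures the distance from that benchmark.

**Which states are ignored?** A profile *ignores* $\omega$ if action $\omega$ has frequency zero in every state.

**Do people agree?** In state $\omega$, two independently drawn individuals *disagree* with probability $1-\sum_a(P^\omega_a)^2$.

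## 3 A World of Fixed Size

In this section groups may differ in memory and in signals, but not in weights.

**Assumption 2.** *All groups have the same weights $w$. For each pair $\omega\ne\omega'$, some group has $f_i^\omega\ne f_i^{\omega'}$.*

Define

$$\gamma_i(\omega,\omega')=\max_s\frac{f_i^\omega(s)}{f_i^{\omega'}(s)}\cdot\max_s\frac{f_i^{\omega'}(s)}{f_i^{\omega}(s)},\qquad \rho(\omega,\omega')=\max_i\,(M_i-1)\log\gamma_i(\omega,\omega').$$

Each $\log\gamma_i$ is symmetric and satisfies the triangle inequality. Under assumption 2, $\rho$ is therefore a metric on $\Omega$.

**Definition 3.** *State $\omega'$ eclipses $\omega\neq\omega'$ if $\log w^{\omega'}-\log w^\omega\ge\rho(\omega,\omega')$. The core $K$ is the set of states that no state eclipses. A map $\sigma:\Omega\to\Omega$ is admissible if $\sigma\circ\sigma=\sigma$ and $\sigma(\omega)$ eclipses $\omega$ whenever $\sigma(\omega)\ne\omega$.*

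Let $P_\sigma$ be the profile that takes action $\sigma(\omega)$ with certainty in state $\omega$. Let $\mathscr E$ be the finite set of profiles $P_\sigma$ with $\sigma$ admissible. It is nonempty, because the identity map is admissible.

**Proposition 1.** *Under assumptions 1 and 2, $(Q_i)$ is an equilibrium if and only if there is an admissible $\sigma$ such that $Q_i=P_\sigma$ for all $i$.*

**Corollary 1.** *Under assumptions 1 and 2:*

1. *In every equilibrium, the probability of disagreement is zero in every state.*
2. *A set $B$ is the set of non-ignored states of some equilibrium if and only if $B\supseteq K$. The largest equilibrium loss is $1-w(K)$.*
3. *Every equilibrium has zero loss if and only if $|\log w^\omega-\log w^{\omega'}|<\rho(\omega,\omega')$ for all $\omega\neq\omega'$.*

With equal weights, the last condition holds however weak the signals and however large $N$. The ignorance that Leung (2026) finds in symmetric problems therefore does not survive contact with others.

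More generally, low weight alone does not get a state ignored. Its weight must be low relative to that of a state that produces similar signals. Since $\rho$ is a maximum over groups, each pair of states needs only one group that can handle it, and that group may be arbitrarily small.

The proof uses three deviations.

- If the population is sometimes right and sometimes wrong in some state, filtered imitation does strictly better. So in each state the population is always right or always wrong.
- If it is always wrong in $\omega$ but divided, the division itself reveals $\omega$.
- If it always mistakes $\omega$ for $b$, an individual can run a Hellman–Cover test of $\omega$ against $b$ whenever she hears $b$.

The last step explains why $N/M$ disappears. The individual seems to need most of her memory to name the other states. But those states are named only when she hears something other than $b$, and the test runs only when she hears $b$. The same memory states can serve both purposes, so the test has all $M$ of them.

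The characterization is robust to small optimization errors, and successive generations approach it.

**Proposition 2.** *Under assumptions 1 and 2:*

1. *For every $\eta>0$ there is $\epsilon>0$ such that the population profile of every $\epsilon$-equilibrium is within distance $\eta$ of $\mathscr E$.*
2. *On every path with $\epsilon_k\to0$, the distance from $P_k$ to $\mathscr E$ tends to zero. In particular, disagreement within a generation vanishes, and $(P_k)^\omega_\omega\to1$ for every $\omega\in K$.*

Common weights cannot be dropped from the agreement result. Let $N=2$, and suppose that group $i=1,2$ gives state $i$ at least $\gamma_i(1,2)^{M_i-1}$ times the weight of the other state. By lemma A.1, it is then an equilibrium for group $i$ always to take action $i$.

## 4 Big World

The tolerance in proposition 2 depends on the environment, so that result says little as $N$ grows. With equal weights, recovering one ignored state gains at most $1/N$. A big world might therefore have very poor approximate equilibria, and progress might take on the order of $N$ generations. This section rules out both possibilities.

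I drop assumption 2 and restrict only the signals of the group under study.

**Assumption 3 (for group $i$, with constants $\varsigma\in(0,1)$ and $\xi>0$).** *For all $\omega\ne\omega'$ and all $s$,*

$$f_i^\omega(s)\ge\varsigma f_i^{\omega'}(s)\qquad\text{and}\qquad\frac{\langle f_i^\omega,f_i^{\omega'}\rangle}{\|f_i^\omega\|\,\|f_i^{\omega'}\|}\le e^{-\xi}.$$

These are the finite-signal versions of assumptions 3 and 4′ of Leung (2020), with no exceptional states allowed. The example in his appendix B satisfies them for every $N$, with $\varsigma=1/2$ and $e^{-\xi}=9/10$.

Under assumption 3, a lone individual with equal weights and $M=N$ has loss at least $\varsigma^4/16$. This is a quantitative case of his proposition 4, and appendix A.7 gives a short proof. Observing others changes the outcome.

**Proposition 3.** *For each $(\varsigma,\xi)$ there are constants $c,\kappa\in(0,1)$ and $C<\infty$ with the following property. Let $N$ be arbitrary, and let group $i$ have any weights, have $M_i\ge N$, and satisfy assumption 3. If $\alpha\in(0,1]$ and two profiles satisfy $P^\omega_\omega\ge\alpha Q^\omega_\omega$ for all $\omega$, then*

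$$1-V_i(P)\ \le\ (1-c)\,L_i(Q)+\frac{C}{\alpha N^{\kappa}}.$$

**Corollary 2.** *Let group $i$ have $M_i\ge N$ and satisfy assumption 3, and put $\delta_i=\big(\epsilon+C\alpha_i^{-1}N^{-\kappa}\big)/c$.*

1. *In every $\epsilon$-equilibrium, $L_i(Q_i)\le\delta_i$.*
2. *On every path with $\epsilon_k\le\epsilon$ for all $k$, $L_i(Q_{i,k})\le(1-c)^k+\delta_i$.*

*Both bounds remain valid if the profiles of the other groups are arbitrary.*

A group thus becomes almost perfectly accurate as $N\to\infty$ and $\epsilon\to0$, provided that $\alpha_iN^\kappa\to\infty$. Its share may even vanish while everyone else is systematically wrong.

Agreement follows when weights are comparable. If groups $i$ and $j$ both satisfy assumption 3 and $w_i\le\Lambda w_j$, then in an $\epsilon$-equilibrium the $w_i$-weighted probability that their members disagree is at most $\delta_i+\Lambda\delta_j$.

The idea behind proposition 3 is that checking a proposal takes far less memory than finding the answer. From her own signals, the individual learns a *fingerprint* of the state that takes at most $\sqrt N$ values. She then asks whether actions with that fingerprint come up often enough in the population.

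- If they do, she adopts the next one she hears. It is almost always right, because wrong proposals rarely have the right fingerprint.
- If they do not, she searches by herself among the states that the population neglects.

The check uses $O(N^{3/4})$ memory states. She frees them by giving up the states of least weight, at negligible cost. She is then nearly always right in the states where others are occasionally right, and her search recovers a fixed fraction of the remaining weight. An optimal mechanism need not look like this one, but it must do at least as well.

### 4.1 One neighbor and public signals

The convergence results do not depend on the continuum or on private signals. Consider individuals $k=1,2,\dots$ with the same weights, signal distributions and memory size $M\ge N$. In each period, $k$ sees the current action of $k-1$. Individual $0$ takes a fixed action.

Given the state, the vector of signals is i.i.d. over time, with any correlation across individuals. In particular, signals may be public. Individuals randomize independently.

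Call a mechanism *resetting* if $\mathscr T(m,b,s)$ always gives positive probability to $m_1$. This probability may be arbitrarily small. Let $V$, $U$, $L$ and $\mathscr E$ refer to the model with a single group.

**Proposition 4.** *Suppose that each individual $k$ uses a mechanism that is $\epsilon_k$-optimal among resetting mechanisms, and let $P_k$ be her long-run profile.*

1. *If the distributions $f^\omega$ are distinct and $\epsilon_k\to0$, the distance from $P_k$ to $\mathscr E$ tends to zero.*
2. *If assumption 3 holds and $\epsilon_k\le\epsilon$ for all $k$, then $L(P_k)\le(1-c)^k+(\epsilon+CN^{-\kappa})/c$.*

## 5 Discussion and Conclusion

**Bounded memory.** Hellman and Cover (1970) solve the lone individual's problem for two states, and Wilson (2014) develops its behavioral implications. Berg et al. (2024) survey the statistical literature. Leung (2020, 2026) studies many states and describes the optimal mechanism as intractable in general. Proposition 1 shows that the equilibrium problem has an explicit solution even so.

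Two of my building blocks come from this work. The chain with sticky ends is Hellman and Cover's, and the adoption probabilities in (1) are Leung's stochastic labels for confirmatory signals.

One by-product conflicts with the 2020 version of Leung's paper. Applied to an uninformative $P$, proposition 3 gives a lone individual with $M=N$ a payoff of at least $c-CN^{-\kappa}$. With equal weights, this contradicts proposition 6 of that version, by which every mechanism ignores almost all states in a big world. I do not use that proposition.

**Social learning.** The sampling model follows Ellison and Fudenberg (1995) and Banerjee and Fudenberg (2004). The argument that one can copy a peer and then do better is the improvement principle of the latter paper and of Acemoglu et al. (2011).

When Bayesians act once on a single signal, bounded likelihood ratios can block learning (Smith and Sørensen 2000; Drakopoulos et al. 2013). Kartik et al. (2024) treat many states in that setting. Mossel et al. (2015) and Huang et al. (2024) study long-lived Bayesians with unlimited memory. Here data are unlimited and memory is scarce. With $M=N$, copying already uses all of it, and every improvement must fit in the same space.

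Rules that sample a peer and adopt her action with a signal-dependent probability generate replicator or multiplicative-weights dynamics (Schlag 1998; Celis et al. 2017). Equation (1) is of that kind. I use it as one deviation for individuals who optimize over all automata. To my knowledge, the equilibrium characterization and the bound that is uniform in $N$ are new.

**Mathematical tools.** The fingerprint is a form of locality-sensitive hashing (Indyk and Motwani 1998). Splitting a separated family along a coordinate of large variance is an idea from Mendelson and Vershynin (2003). The distance $\log\gamma_i$ is Hilbert's projective metric, and the eclipse relation is the order behind the variational principle of Ekeland (1974).

**The perceived state space.** Leung (2020) closes by asking how people arrive at the set of states that they consider. Corollary 1 gives an answer for a society with common weights. The set must contain the core, and any set containing the core can persist. The core grows when someone's memory improves or a group with new signals arrives. A reminder that lifts a neglected state into the core removes every equilibrium in which that state is ignored.

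**Limits.** Individuals here are infinitely patient, and the mechanisms in the proofs can be very slow. Payoffs reward only exact identification, and the constants in proposition 3 are far from optimized. I do not treat $M<N$, or small groups with mutual observation in which a deviation changes the behavior being observed. Within its assumptions, the analysis suggests that complexity alone does not explain lasting disagreement among people who hear each other's views.

## A Omitted Proofs and Results

For a mechanism that faces $P$, write

$$T^\theta_{mm'}=\sum_{b,s}P^\theta_bf_i^\theta(s)\,\mathscr T(m,b,s)(m')$$

for its transition matrix in state $\theta$.

### A.1 Two preliminary lemmas

**Lemma A.1.** *If $P^\omega=P^{\omega'}$, every profile $Q$ that group $i$ can induce against $P$ satisfies $Q^\omega_a\le\gamma_i(\omega,\omega')^{M_i-1}Q^{\omega'}_a$ for all $a$.*

*Proof.* This is the bound of Hellman and Cover. To cover reducible chains, I use the Markov chain tree theorem (Leighton and Rivest 1986), which reads as follows.

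A *forest* of a finite chain is an acyclic set of transitions $m\to m'\neq m$ of positive probability, with at most one leaving each state. Its weight is the product of their probabilities. Consider only the forests with the largest possible number $e$ of transitions. The long-run frequency of $m$, starting from $m_1$, is the total weight of those in which the path from $m_1$ ends at $m$, divided by the total weight of all of them.

Let $l_-$ and $l_+$ be the least and greatest values of $f_i^\omega/f_i^{\omega'}$. Then $l_-T^{\omega'}\le T^\omega\le l_+T^{\omega'}$ entrywise. The two chains therefore have the same forests, and the ratio of a forest's two weights lies in $[l_-^e,l_+^e]$. The ratio of long-run frequencies is at most $(l_+/l_-)^e\le\gamma_i(\omega,\omega')^{M_i-1}$. Now sum over $d^{-1}(a)$. □

**Lemma A.2.** *$V_i(P)$ equals the supremum of the payoff over resetting mechanisms, and $V_i$ is lower semicontinuous.*

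*Proof.* Modify a mechanism so that it returns to $m_1$ with probability $\lambda$ in each period. Its stationary law in state $\theta$ is row $m_1$ of $\lambda\sum_{t\ge0}(1-\lambda)^t(T^\theta)^t$. This is continuous in $P$. As $\lambda\to0$, it tends to the original long-run law, since Cesàro convergence implies Abel convergence. Hence $V_i$ is a supremum of continuous functions, each of which is the payoff of a resetting mechanism. □

### A.2 Proof of proposition 1 and corollary 1

Write $U$ for the common payoff function and set

$$g(P)=\sum_i\alpha_i\big(V_i(P)-U(P)\big).$$

By (1), every term is nonnegative.

**Lemma A.3.** *$g(P)=0$ if and only if $P\in\mathscr E$.*

*Proof.* Suppose that $g(P)=0$, so that no group can earn more than $U(P)$.

*Step 1: each $P^\omega_\omega$ is $0$ or $1$.* Otherwise $P^\omega_\omega>0$ and $P^\omega_b>0$ for some $b\ne\omega$. Take a group with $f_i^b\ne f_i^\omega$. By (1), filtered imitation is strictly more accurate than $P$ in state $\omega$ and weakly more accurate in all other states. This is a contradiction.

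Let $B=\{\theta:P^\theta_\theta=1\}$, so that $U(P)=w(B)$. Fix $\omega\notin B$.

*Step 2: $P^\omega_b=1$ for some $b\in B$.* Otherwise there is $p>0$ with $P^\omega_b\le1-p$ for all $b\in B$. Use the memory states $B\cup\{\omega\}$, each taking the action of the same name, with the following transitions.

- From $b\in B$, move to $\omega$ if the observed action differs from $b$.
- From $\omega$, on observing $b\in B$, move to $b$ with probability $\eta$.
- In all other cases, stay.

In a state $\theta\in B$, the observed action is always $\theta$, so the chain is absorbed at $\theta$. In state $\omega$, it leaves memory state $\omega$ with probability at most $\eta$ and returns with probability at least $p$ per period. Its long-run mass elsewhere is thus at most $\eta/p$. The payoff is at least $w(B)+w^\omega(1-\eta/p)$, a contradiction for $\eta<p$.

*Step 3: this $b$ eclipses $\omega$.* Otherwise some group has $w^b<\Gamma w^\omega$, where $\Gamma=\gamma_i(\omega,b)^{M-1}$ and $M=M_i$.

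Use the memory states $1,\dots,M$, with $d(1)=b$ and $d(M)=\omega$. Give each action in $B\setminus\{b\}$ its own memory state among $2,\dots,M-1$. This is possible because $|B|-1\le N-2\le M-2$. Any remaining memory states take arbitrary actions.

Let $s_+$ maximize and $s_-$ minimize $f_i^\omega/f_i^b$. Fix $y>0$ and a small $\eta>0$, and use the following transitions.

- On observing $a\in B\setminus\{b\}$, jump to the memory state of $a$.
- On observing $b$ with signal $s_+$, move up one step. Do so with probability $\eta y$ from memory state $1$, and with probability $1/2$ from an interior memory state.
- On observing $b$ with signal $s_-$, move down one step. Do so with probability $\eta$ from memory state $M$, and with probability $1/2$ from an interior memory state.
- In all other cases, stay.

If $s_+=s_-$, the two moves are mutually exclusive outcomes of one randomization.

In each state of $B\setminus\{b\}$, the individual is right in the long run. In a state $\theta\in\{b,\omega\}$ she always observes $b$, so her memory follows a birth–death chain. By detailed balance, its stationary law $\mu^\theta$ has interior mass $O(\eta)$ and satisfies

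$$\frac{\mu^\theta_M}{\mu^\theta_1}=y\left(\frac{f_i^\theta(s_+)}{f_i^\theta(s_-)}\right)^{M-1}.$$

Call this ratio $x$ when $\theta=b$. It equals $\Gamma x$ when $\theta=\omega$, and $y$ can be chosen to give any $x>0$. Letting $\eta\to0$ yields

$$V_i(P)\ge w(B)-w^b\frac{x}{1+x}+w^\omega\frac{\Gamma x}{1+\Gamma x}.$$

This exceeds $w(B)$ for small $x$, a contradiction. Steps 1–3 show that $P\in\mathscr E$.

*Converse.* Let $P=P_\sigma$ with $\sigma$ admissible, and let $Q$ be induced against $P$ by any group. If $\sigma(\omega)=b\neq\omega$, then $P^\omega=P^b$. Lemma A.1 gives

$$w^\omega Q^\omega_\omega\le w^\omega e^{\rho(\omega,b)}Q^b_\omega\le w^bQ^b_\omega.$$

Hence $\sum_{\omega\in\sigma^{-1}(b)}w^\omega Q^\omega_\omega\le w^b$ for each $b\in\sigma(\Omega)$. Summing over $b$ gives $U(Q)\le U(P)$, so $g(P)=0$. □

*Proof of proposition 1.* In an equilibrium, $U(P)=\sum_i\alpha_iU(Q_i)\ge\sum_i\alpha_iV_i(P)$. So $g(P)=0$, and $P=P_\sigma$ for an admissible $\sigma$. The rows of $P_\sigma$ are point masses, which forces $Q_i=P_\sigma$ for every $i$.

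Conversely, copying the last observed action induces $P_\sigma$ against $P_\sigma$. By lemma A.3, this is optimal when $\sigma$ is admissible. □

*Proof of corollary 1.* Part 1 is immediate.

The non-ignored states of $P_\sigma$ are $\sigma(\Omega)$, and its loss is $1-w(\sigma(\Omega))$. An admissible map fixes each element of $K$, so $\sigma(\Omega)\supseteq K$.

The eclipse relation is transitive by the triangle inequality, and an eclipsing state has strictly larger weight. So every state outside $K$ is eclipsed by a state in $K$. Given $B\supseteq K$, let $\sigma$ fix $B$ and send every other state to an element of $K$ that eclipses it. This map is admissible, which proves part 2.

The condition in part 3 says exactly that $K=\Omega$. □

### A.3 Proof of proposition 2

By lemmas A.2 and A.3, $g$ is nonnegative and lower semicontinuous, and it vanishes exactly on $\mathscr E$. It is therefore bounded away from zero on every compact set of profiles disjoint from $\mathscr E$. An $\epsilon$-equilibrium has $g(P)\le\epsilon$, which proves part 1.

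On a path, $v_k=U(P_k)$ satisfies

$$v_k\ge v_{k-1}+g(P_{k-1})-\epsilon_k.\tag{A.1}$$

Suppose that $(v_k)$ does not converge. Choose $x<y$ strictly between its lower and upper limits, such that $[x,y]$ misses the finite set $U(\mathscr E)$. Then $g\ge g_0>0$ on $U^{-1}([x,y])$.

For large $k$ we have $\epsilon_k<\min\{g_0,y-x\}$. By (A.1), $v_{k-1}\in[x,y]$ then implies $v_k>v_{k-1}$, and $v_{k-1}>y$ implies $v_k>x$. Since the sequence exceeds $x$ infinitely often, it eventually stays above $x$. This contradicts the choice of $x$.

Thus $(v_k)$ converges, and (A.1) gives $g(P_k)\to0$. Part 2 follows. □

### A.4 Proof of proposition 3

I drop the group index and fix $P$.

**Procedures.** A *procedure* is a finite set of work states with an entry state and input-dependent random transitions. In every state of the world, it must stop almost surely and output an action from a given set $A$.

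A procedure with $W$ work states yields a mechanism with $W+|A|$ memory states. For each $a\in A$, add a memory state that takes action $a$, is entered on output $a$, and returns to the entry state with probability $\eta$ per period. Work states take arbitrary actions.

The expected running time of the procedure is finite and independent of $\eta$. By the renewal–reward theorem, the induced profile tends to the law of the output as $\eta\to0$. It therefore suffices to construct an accurate procedure with $W+|A|\le N$.

**Tests.** Let $\phi,\psi\ge0$ be functions of the input with $E_\theta\psi>0$, and put $x=E_\theta\phi/E_\theta\psi$. A *test of $x$ with threshold $y>0$ and length $r$* is a walk on the integers that starts at $0$. On each input it moves up with probability $\lambda\phi$ and down with probability $\lambda y\psi$, where $\lambda>0$ is small enough for these to sum to at most one.

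The test reports "high" on reaching $r$ and "low" on reaching $-r$. A report passes control directly to the next part of the procedure, so the test uses $2r-1$ work states. Its design does not depend on $\theta$, and it stops almost surely. By the gambler's ruin formula,

$$\Pr(\text{high})=\frac{x^r}{x^r+y^r}.\tag{A.2}$$

If $x,y\le1$, the report is on the wrong side with probability at most

$$\left(\frac{\min\{x,y\}}{\max\{x,y\}}\right)^r\le e^{-r|x-y|}.$$

So if $y$ is drawn uniformly from an interval of length $\ell$ in $[0,1]$, then

$$E_y\big[\Pr(\text{wrong report})\big]\le\frac{2}{r\ell}.\tag{A.3}$$

**Coordinates.** Define

$$\nu(s)=\frac{f^1(s)^2}{\|f^1\|^2},\qquad z_\theta=\sum_s\nu(s)\frac{f^\theta(s)}{f^1(s)},\qquad x_\theta(s)=\frac{\varsigma^2f^\theta(s)}{z_\theta f^1(s)}.$$

Assumption 3 gives $z_\theta\ge\varsigma$ and hence $0<x_\theta(s)\le1$. Each coordinate $x_\theta(s)$ can be tested using signals alone, with $\phi(s')=\varsigma^2\mathbf 1\{s'=s\}/f^1(s)$ and $\psi(s')=\nu(s')/f^1(s')$.

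The $\nu$-mean of $x_\theta$ is $\varsigma^2$, so its norm in $L^2(\nu)$ is at least $\varsigma^2$. The cosine between $x_\theta$ and $x_\omega$ in $L^2(\nu)$ equals the Euclidean cosine between $f^\theta$ and $f^\omega$. For $\theta\ne\omega$, it follows that

$$E_\nu(x_\theta-x_\omega)^2\ge2\|x_\theta\|_\nu\|x_\omega\|_\nu(1-e^{-\xi})\ge q,\qquad q:=\varsigma^4(1-e^{-\xi})\in(0,1).\tag{A.4}$$

Put $n^*=\lceil256^2/q^3\rceil$.

**Lemma A.4 (search).** *For every nonempty $D\subseteq\Omega$ there is a procedure with at most $|D|$ work states and outputs in $D$ whose success probabilities $\zeta_\theta=\Pr(\text{output }\theta\mid\theta)$ satisfy $\sum_{\theta\in D}w^\theta\zeta_\theta\ge w(D)/(2n^*)$.*

*Proof.* If $|D|\le n^*$, use one work state and output a uniformly random element. Otherwise put $\beta=q/16$ and split $D$ recursively as follows.

Consider a subset $D'$ of size $n>n^*$. By (A.4), there is a signal $s$ for which the average of $(x_\theta(s)-x_\omega(s))^2$ over the $n^2$ ordered pairs in $D'$ is at least $q(1-1/n)\ge q/2$. Sort the values $x_\theta(s)$ as $v_1\le\dots\le v_n$. Let $j=\lceil\beta n\rceil$ and $\ell=v_{n+1-j}-v_j$.

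Fewer than $2\beta n$ indices lie outside $j,\dots,n+1-j$. Pairs that involve such an index make up less than a fraction $4\beta$ of all pairs. Hence $q/2\le\ell^2+4\beta$, which gives $\ell\ge\sqrt q/2$.

Draw $y$ uniformly from $[v_j,v_{n+1-j}]$, and split $D'$ according to whether $x_\theta(s)>y$. Almost surely each part has at least $\beta n$ elements, and so at most $(1-\beta)n$. Attach to $D'$ a test of $x_\theta(s)$ with threshold $y$ and length $\lceil\sqrt n\rceil$, which sends control to the reported part. It uses at most $3\sqrt n$ work states. By (A.3), its expected error is at most $4/\sqrt{qn}$.

On reaching a set of size at most $n^*$, the procedure outputs a uniformly random element of that set.

Fix $\theta\in D$. The split sets that contain $\theta$ have sizes above $n^*$, and each is at most $1-\beta$ times as large as the previous one. Therefore

$$\sum_{\text{split }D'\ni\theta}|D'|^{-1/2}\le\frac{1}{\sqrt{n^*}\,(1-\sqrt{1-\beta})}\le\frac{2}{\beta\sqrt{n^*}}\le\frac{\sqrt q}{8}.$$

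This has two consequences. First, the number of work states is at most

$$3\sum_{\text{split }D'}|D'|^{1/2}=3\sum_{\theta\in D}\ \sum_{\text{split }D'\ni\theta}|D'|^{-1/2}\le|D|.$$

Second, condition successively on each split set that contains $\theta$. The expected probability of a wrong turn in state $\theta$ is then at most $(4/\sqrt q)(\sqrt q/8)=1/2$. So $\zeta_\theta$ has expectation at least $1/(2n^*)$ over the thresholds, and some choice of thresholds attains the weighted bound. □

**Parameters.** Set

$$J=\lfloor\tfrac12\log_2N\rfloor,\qquad r=\lceil N^{1/4}\rceil,\qquad\tau=(1-q)^{J/3},\qquad W=\lceil8N^{3/4}\rceil+1.$$

I may assume $W<N$. This fails only for boundedly many $N$, and for those the proposition holds once $C$ is large enough.

Let $R$ consist of the $W$ states of least weight, so that $w(R)\le W/N$. Divide the other states into

$$G=\{\theta\notin R:P^\theta_\theta\ge\tau\},\qquad H=\{\theta\notin R:P^\theta_\theta<\tau\}.$$

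Let $D$ consist of the $\lceil|H|/2\rceil$ heaviest states of $H$, so that $w(D)\ge w(H)/2$. The output set is $A=G\cup D$, which is nonempty.

**Fingerprints.** Draw $J$ independent pairs $(s_j,y_j)$, with $s_j\sim\nu$ and $y_j$ independently uniform on $(0,1)$. The fingerprint of $\theta$ is

$$h(\theta)=\big(\mathbf 1\{x_\theta(s_j)>y_j\}\big)_{j\le J}.$$

For $b\ne\theta$, each bit of $h(b)$ differs from that of $h(\theta)$ with probability $E_\nu|x_\theta-x_b|\ge q$, by (A.4). Thus $h(b)=h(\theta)$ with probability at most $\tau^3$. Define

$$Z_\theta=\sum_{b\ne\theta:\ h(b)=h(\theta)}P^\theta_b,$$

and call $\theta$ *clean* if $Z_\theta\le\tau^2$. By Markov's inequality, $\theta$ fails to be clean with probability at most $\tau$.

**The procedure.** It has three stages.

1. Run a complete binary tree of tests of depth $J$. Each test at level $j$ tests $x_\theta(s_j)$ with threshold $y_j$ and length $r$. The reports form a string $v\in\{0,1\}^J$.
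2. At leaf $v$, run a test with $\phi=\mathbf 1\{h(b)=v\}$, $\psi=1$, threshold $\tau/2$ and length $r$.
3. After "high", wait in one work state until an action $b$ with $h(b)=v$ is observed, and output $b$. After "low", run the search of lemma A.4 on $D$, using one copy shared by all leaves.

If $b\notin A$, or if the search is called with $D$ empty, output a fixed element of $A$ instead.

By (A.2), a waiting state is reached with positive probability only if the awaited actions have positive probability. So the procedure stops almost surely.

Apart from the search, it uses at most $4r2^J\le8N^{3/4}\le W-1$ work states. Including the search and the outputs, the number of memory states is at most

$$(W-1)+|G|+2|D|\le W+|G|+|H|=N.$$

**Accuracy.** Let $e_\theta$ be the probability that stage 1 returns $v\ne h(\theta)$ in state $\theta$. By (A.3), its expectation over the draw is at most $2J/r$. Fix a draw for which

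$$\sum_\theta w^\theta\big(e_\theta+\mathbf 1\{\theta\text{ is not clean}\}\big)\le\frac{2J}{r}+\tau.$$

Take a clean $\theta$ and condition on $v=h(\theta)$. Stage 2 then tests $x=P^\theta_\theta+Z_\theta$.

Consider the event that the report is "high" and the awaited action differs from $\theta$. If $x\le\tau/4$, it has probability at most $2^{-r}$, by (A.2). If $x>\tau/4$, it has probability at most $Z_\theta/x\le4\tau$. There are two cases to evaluate.

- If $\theta\in G$, then $x\ge\tau$, so "low" has probability at most $2^{-r}$. The output is $\theta$ with probability at least $1-4\tau-2^{-r}$.
- If $\theta\in D$, then outside the event above the procedure either outputs $\theta$ or starts the search on fresh inputs. The output is $\theta$ with probability at least $\zeta_\theta-4\tau-2^{-r}$.

Put $c=1/(4n^*)$. Summing over states and using lemma A.4 gives

$$V(P)\ge w(G)+c\,w(H)-\Big(\frac{2J}{r}+5\tau+2^{-r}\Big).$$

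For $\theta\in H$ we have $Q^\theta_\theta<\tau/\alpha$, so $w(H)\le L(Q)+\tau/\alpha$. Since $w(G)+w(H)+w(R)=1$,

$$1-V(P)\le(1-c)L(Q)+\frac{\tau}{\alpha}+\frac WN+\frac{2J}{r}+5\tau+2^{-r}.$$

Take $\kappa=\min\{\tfrac15,\,-\tfrac16\log_2(1-q)\}$. Each of $\tau$, $W/N$, $J/r$ and $2^{-r}$ is $O(N^{-\kappa})$, with constants that depend only on $q$. This proves the proposition. □

### A.5 Proof of corollary 2

In an $\epsilon$-equilibrium, $P\ge\alpha_iQ_i$ entrywise. Proposition 3 gives $L_i(Q_i)\le(1-c)L_i(Q_i)+c\delta_i$, which is part 1.

On a path, set $Q_{i,0}=P_0$. Then $P_{k-1}\ge\alpha_iQ_{i,k-1}$ for all $k\ge1$, and so $L_i(Q_{i,k})\le(1-c)L_i(Q_{i,k-1})+c\delta_i$. Part 2 follows by induction.

Neither argument uses the optimality of any other group. □

### A.6 Proof of proposition 4

It suffices to show that $U(P_k)\ge V(P_{k-1})-\epsilon_k$. This is the only property of a path that appendices A.3 and A.5 use when there is one group.

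Fix a resetting mechanism with transition rule $\mathscr T$. Let individual $k$ apply $\mathscr T$ with probability $\eta$ in each period, and otherwise keep her memory state. The slowed mechanism is also resetting.

Fix a state $\theta$, and let $X$ be the joint memory of her predecessors. Both $X$ and $(X,m)$ are Markov chains in which the initial configuration can be reached from everywhere in one step. They therefore have unique stationary laws, say $\pi$ and $\pi_\eta$. Under $\pi$, the action $b(X)$ of individual $k-1$ has law $P^\theta_{k-1}$.

Any limit point of $\pi_\eta$ as $\eta\to0$ is stationary for the chain in which $X$ moves and $m$ is frozen. By uniqueness of $\pi$, it has the form $\pi\otimes\mu$.

The current signal is independent of $(X,m)$. Stationarity of the marginal law of $m$ therefore gives, after cancelling $\eta$,

$$\sum_{X,m,s}\pi_\eta(X,m)f^\theta(s)\,\mathscr T(m,b(X),s)(m')=\sum_X\pi_\eta(X,m')\qquad\text{for all }m'.$$

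In the limit, this says that $\mu$ is the unique stationary law of $\mathscr T$ against independent draws from $P_{k-1}$. So the payoff of the slowed mechanism tends to the payoff of the original one against $P_{k-1}$. Lemma A.2 completes the proof. □

### A.7 A lone individual with $M=N$

**Lemma A.5.** *Suppose that $M=N$, weights are equal, assumption 3 holds, and $P^\omega$ does not depend on $\omega$. Then $1-V(P)\ge\varsigma^4/16$.*

*Proof.* By lemma A.2, it suffices to consider a resetting mechanism. Restrict it to its recurrent class, which is the same in all states of the world. If the class has one element, the loss is $1-1/N\ge1/2$.

Otherwise let $\mu^\theta$ be the stationary law. Define $A_{mj}=T^1_{mj}/(1-T^1_{jj})$ for $m\ne j$, and $A_{jj}=0$. Flow balance at $j$, together with $\varsigma T^1\le T^\theta\le\varsigma^{-1}T^1$, gives

$$\varsigma^2\mu^\theta_j\le\sum_m\mu^\theta_mA_{mj}\le\varsigma^{-2}\mu^\theta_j.\tag{A.5}$$

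Put $\delta=\varsigma^4/4$. Call $\theta$ *good* if exactly one memory state, also named $\theta$, takes action $\theta$, and $\mu^\theta_\theta\ge1-\delta$. Let $n$ be the number of good states, and let $F$ be the set of remaining memory states.

For distinct good $m$ and $j$, applying (A.5) with $\theta=m$ gives $A_{mj}\le\varsigma^{-2}\delta/(1-\delta)\le\varsigma^2/3$.

Consider the $n\times n$ matrix $Y_{\theta j}=\sum_{m\in F}\mu^\theta_mA_{mj}$, indexed by good states. By (A.5),

$$Y_{\theta\theta}\ge\varsigma^2(1-\delta)-\frac{\delta\varsigma^2}{3}\ge\frac{2\varsigma^2}{3},\qquad\sum_{j\ne\theta}Y_{\theta j}\le\varsigma^{-2}\delta=\frac{\varsigma^2}{4}.$$

So $Y$ is strictly diagonally dominant and has rank $n$. Its rank is also at most $|F|\le N-n$. Hence $n\le N/2$.

Any other state that is identified with probability at least $1-\delta$ uses two or more memory states. The number of states identified that accurately is therefore at most $n+(N-n)/2\le3N/4$. The loss is at least $\delta/4=\varsigma^4/16$. □
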